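# Robust Bin Packing with Symmetric Uncertainty: A Dual Approximation Scheme and a Tight Quasi-Polynomial Ratio of 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bin packing where item $i$ has size $\bar a_i+\hat a_i\xi_i$ and every bin must fit for all $\xi\in Z$. The set $Z\subseteq[0,1]^n$ is an arbitrary compact permutation-invariant set, accessed through an oracle. Budgeted uncertainty, Euclidean balls and their intersections are special cases. Our main result is that, for every fixed $\epsilon>0$, one can pack the items in polynomial time into at most the optimal number of bins, each of capacity $1+\epsilon$. This gives a polynomial-time approximation scheme for robust makespan on identical machines under every such set. Without extra capacity, we give a $(2+\epsilon)$-approximation in quasi-polynomial time, and we show that every absolute or asymptotic ratio below 2 is $\mathcal{NP}$-hard to achieve.

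**Key words.** Bin packing, robust optimization, symmetric norms, approximation schemes, dynamic programming

## 1. Introduction

In robust bin packing, items are assigned to unit bins before their sizes are known, and no bin may overflow in any scenario of an uncertainty set $U$. Bougeret, Dósa, Goldberg and Poss [7] studied two budgeted sets. In $U^\Gamma$, at most $\Gamma$ items rise from their nominal size $\bar a_i$ to $\bar a_i+\hat a_i$. In $U^\Omega$, the total increase is at most $\Omega$. They obtained the ratios $\min(2\Gamma,4.5)$ and 2, respectively, and showed that asymptotic ratios below $3/2$ are $\mathcal{NP}$-hard for $U^\Gamma$.

These algorithms depend on the form of the budget. Robust optimization also uses ellipsoids, general norms [5] and intersections of such sets, so it is natural to ask which property of $U$ makes packing approximable. Some property is needed, since one scenario per edge encodes graph coloring. We show that symmetry is enough.

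A nonempty compact set $Z\subseteq[0,1]^n$ is *symmetric* if it is closed under permutations of the coordinates. Only the relative deviations $\xi$ are treated symmetrically: each item has its own $\bar a_i$ and $\hat a_i$.

> **Symmetric robust bin packing (SRBP)**
>
> **Input:** Rational $\bar a,\hat a\in[0,1]^n$ and a symmetric set $Z$.
>
> **Output:** A partition of $[n]$ into bins $b$, each with *fill* $f(b)=\max_{\xi\in Z}\sum_{i\in b}(\bar a_i+\hat a_i\xi_i)\le1$.
>
> **Minimize:** The number of bins.

We assume that every item fits in a bin on its own, and write $\mathsf{OPT}$ for the optimum. The algorithms access $Z$ through an oracle that decides whether $\max_{\xi\in Z}x\cdot\xi\le r$, for rational $x\ge0$ and $r$. Running times count an oracle call as one step and omit a fixed polynomial in the input length.

**Theorem 1.1.** *For every $\epsilon\in(0,1)$, a deterministic algorithm packs any SRBP instance into at most $\mathsf{OPT}$ bins of fill at most $1+\epsilon$, in time $n^{\mathrm{poly}(1/\epsilon)}$.*

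Consequently, makespan minimization on identical machines has a polynomial-time approximation scheme (PTAS) when the load of a machine is its nominal load plus any monotone symmetric norm of its deviations (Corollary 5.6).

**Theorem 1.2.** *For every $\epsilon\in(0,1)$, SRBP has a deterministic $(2+\epsilon)$-approximation algorithm with running time $n^{O(\epsilon^{-3}\log^4n)}$.*

**Theorem 1.3.** *For every fixed $m\ge3$, it is $\mathcal{NP}$-hard to distinguish SRBP instances with $\mathsf{OPT}\le m$ from those with $\mathsf{OPT}\ge2m-2$. This holds even if $\bar a=0$ and $Z$ consists of the permutations of an explicit list of vectors.*

Thus 2 is the exact threshold, absolute and asymptotic, for quasi-polynomial algorithms, unless $\mathcal{NP}$ has such algorithms. We do not obtain a constant ratio for exact capacities in polynomial time.

### 1.1. Literature review

The set $U^\Gamma$ is due to Bertsimas and Sim [6]. Dual approximation schemes, which relax the capacity instead of the number of bins, were introduced by Hochbaum and Shmoys [12]. The closest result to Theorem 1.1 is the efficient PTAS of Bougeret, Jansen, Poss and Rohwedder [8] for $U^\Gamma$. It linearizes the load of each machine by a single threshold, which is not possible for a general symmetric set. For $U^\Gamma$ itself, their scheme is faster than ours.

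Chakrabarty and Swamy [9] initiated the study of general symmetric norms in load balancing. There, and in the PTAS of Ibrahimpur and Swamy [14], the norm is applied to the vector of ordinary machine loads. In our problem it acts inside each machine. For such inner norms, Deng, Li and Rabani [10] gave an $O(\log n)$-approximation on unrelated machines. Ayyadevara, Bansal and Prabhu [3] ruled out a constant ratio in that setting under a standard complexity assumption. Alemán Espinosa, Ibrahimpur and Swamy [2] recently gave a PTAS for a single knapsack with a symmetric norm constraint. We know of no earlier constant ratio for arbitrary inner norms on identical machines, even without nominal sizes.

We use several known ideas:

- comparing norms through sums of largest entries, and enumerating geometrically rounded profiles [9, 10];
- grouping items by rank [15] and rounding assignments by flows [16];
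- rounding what crosses each cut of a balanced decomposition [4];
- building hard instances from item classes at separated scales [3];
- trimming the states of a dynamic program [13, 17].

Section 5.3 describes a fractional assignment by one number per bin. This is similar in spirit to proportional allocation [1], although the rule is different.

### 1.2. Notation and two observations

We assume $n\ge2$. For $b\subseteq[n]$, let $\bar a(b)=\sum_{i\in b}\bar a_i$, and let $\hat a_b$ be the multiset of deviations in $b$. For a finite multiset $x$ of nonnegative numbers, $\mathrm{Top}_p(x)$ is the sum of its $p$ largest entries, or of all entries if there are fewer. Let $\xi^\downarrow$ be $\xi$ sorted in non-increasing order, with $\xi^\downarrow_{n+1}=0$. Then
$$f(b)=\bar a(b)+g(\hat a_b),\qquad g(x)=\max_{\xi\in Z}\sum_{p=1}^n(\xi^\downarrow_p-\xi^\downarrow_{p+1})\mathrm{Top}_p(x).$$
For $\lambda\ge1$ and $\mu\ge0$, it follows that
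$$\mathrm{Top}_p(x)\le\lambda\mathrm{Top}_p(y)+\mu\ \text{ for all }p\quad\Longrightarrow\quad g(x)\le\lambda g(y)+\mu.\tag{1.1}$$
In particular, $g$ is *monotone*: lowering or deleting an entry does not increase it.

The proof of Theorem 1.1 uses only $g\ge0$ and (1.1). It therefore also covers $U^\Omega$, where $g(x)=\min\{\Omega,\sum_i x_i\}$. The proof of Theorem 1.2 uses only monotonicity.

Let $\#_\theta(x)$ be the number of entries of $x$ greater than $\theta$. Since $\mathrm{Top}_p(x)=\int_0^\infty\min\{p,\#_\theta(x)\}\,d\theta$, property (1.1) gives the following.

**Observation 1.** *If $\lambda\ge1$ and $\#_\theta(x)\le\lambda\#_\theta(y)+\#_\theta(w)$ for all $\theta\ge0$, then $g(x)\le\lambda g(y)+\sum_iw_i$.*

The next observation follows from the integrality of network flows, as in [16].

**Observation 2.** *Suppose items are fractionally assigned along the edges of a bipartite graph, and let $\mathcal L$ be a laminar family of edge sets. One can find in polynomial time an integral assignment in which each set of $\mathcal L$ carries at most the ceiling of its fractional amount.*

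We apply it to the prefixes of lists sorted by non-increasing nonnegative weight. By summation by parts, the weight carried by such a list then exceeds its fractional value by at most the largest weight in the list.

### 1.3. Structure of the paper

Section 2 proves Theorem 1.3, and Section 3 proves Theorem 1.2. Section 4 develops a trimming rule whose relative error is independent of the number of steps. Section 5 combines that rule with a structural result on fractional packings to prove Theorem 1.1.

## 2. Inapproximability

We first show that symmetric sets can express logical conditions on item counts. Suppose each item has a *level* in $[R]$, and let $\kappa_b(r)$ count the items of $b$ with level at most $r$. An *atom* is a condition $\kappa_b(r)\le p$ with integer $1\le p<n$. A *clause* is a nonempty disjunction of atoms.

**Lemma 2.1.** *Given a nonempty list of clauses, one can construct in polynomial time an SRBP instance with $\bar a=0$ whose feasible bins are exactly the sets satisfying all clauses. The set $Z$ consists of the permutations of one vector per clause.*

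*Proof.* Let $k$ bound the clause lengths. Put $M=kn+1$ and $e_r=M^{r-R-1}$ for $r\in[R+1]$. Items of level $r$ get deviation $1-e_r$.

Let $D_p(b)=p+1-\mathrm{Top}_{p+1}(\hat a_b)\ge0$. If $\kappa_b(r)\le p$, then $D_p(b)\ge e_{r+1}$. Otherwise $D_p(b)\le ne_r<e_{r+1}/k$. Hence a clause with atoms $(r_l,p_l)$ holds if and only if $\sum_lD_{p_l}(b)/e_{r_l+1}\ge1$, that is,
$$\sum_l\frac{\mathrm{Top}_{p_l+1}(\hat a_b)}{e_{r_l+1}}\le W:=\sum_l\frac{p_l+1}{e_{r_l+1}}-1.$$
Associate with the clause the non-increasing vector $W^{-1}\sum_le_{r_l+1}^{-1}\mathbf 1_{[p_l+1]}$. It lies in $[0,1]^n$, because $p_l\ge1$ implies $W\ge\sum_le_{r_l+1}^{-1}$. The displayed inequality says that $b$ fits under every permutation of this vector. ∎

*Proof of Theorem 1.3.* We reduce from Set Splitting [11]. Given nonempty subsets of $[N]$, called edges, it asks for a red/blue coloring of $[N]$ with no monochromatic edge.

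Create one *block* of items for each pair $\beta=\{u,v\}\subseteq[m]$, in any order. Let $C_\beta$ be one plus the number of items in earlier blocks, and let $\mu_\beta=2mC_\beta$. Block $\beta$ occupies the next $2N$ levels, named
$$(\beta,1,1),(\beta,1,2),\dots,(\beta,N,1),(\beta,N,2),$$
and has $\mu_\beta$ items on each. For fixed $m$, the number of items is polynomial.

A set $b$ has *type* $u\in[m]$ if the following hold for every block $\beta$.

- If $u\notin\beta$, then $\kappa_b(\beta,N,2)\le C_\beta$.
- If $u\in\beta$, then every edge contains an element $i$ with
$$\kappa_b(\beta,i,1)\le C_\beta+(i-1)\mu_\beta.\tag{2.1}$$

Having some type is a disjunction of $m$ conjunctions of clauses. Since $m$ is fixed, distributivity turns it into polynomially many clauses. By Lemma 2.1, we can make the feasible bins exactly the sets that have a type. Sets with at most one item have every type.

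Suppose a valid coloring exists. In block $\beta=\{u,v\}$ with $u<v$, give level $(\beta,i,1)$ to bin $u$ and level $(\beta,i,2)$ to bin $v$ if $i$ is red. Do the opposite if $i$ is blue. Then bin $u$ satisfies (2.1) for every blue $i$, and bin $v$ satisfies it for every red $i$. Each bin $u$ has type $u$, so $\mathsf{OPT}\le m$.

Conversely, take a packing with at most $2m-3$ bins, and label each bin with one of its types. Two labels $u,v$ are each used at most once. Adding empty bins, we may assume that each is used exactly once and that there are at most $2m-1$ bins.

Let $\beta=\{u,v\}$. Let $A_u$ and $A_v$ be the sets of elements $i$ for which these two bins satisfy (2.1). Both sets meet every edge. If $i$ belonged to both, the number of items with level at most $(\beta,i,1)$ would be at most
$$(2m-1)C_\beta+2(i-1)\mu_\beta<(2i-1)\mu_\beta.$$
But block $\beta$ alone contains $(2i-1)\mu_\beta$ such items. Hence $A_u$ and $A_v$ are disjoint, and they yield a valid coloring. ∎

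An algorithm using at most $\rho\,\mathsf{OPT}+c$ bins, with $\rho<2$, separates the two cases once $m$ is large enough.

## 3. A quasi-polynomial $(2+\epsilon)$-approximation

Assume $1/n\le\epsilon\le1/8$; for smaller $\epsilon$, exhaustive search is fast enough. Sort the items so that $\bar a_1\ge\dots\ge\bar a_n$. Place them in this order at the leaves of a balanced binary tree, whose root-to-leaf paths have at most $H=O(\log n)$ nodes. Let $\ell^*=\lceil\log_{1+\epsilon}(n^2/\epsilon)\rceil$.

A *slot type* is a triple $(v,\alpha,\delta)$. Here $v$ is a node, $\delta$ is the deviation of some item, and $\alpha=\bar a_w(1+\epsilon)^{-\ell}$ for some item $w$ and integer $0\le\ell\le\ell^*$. Item $i$ *fits* this type if it lies in the subtree of $v$, $\bar a_i\le\alpha$ and $\hat a_i\le\delta$.

A *template* consists of a *home* leaf and at most $n$ slots, whose nodes lie on the path from the root to the home. It is *feasible* if the sum of its $\alpha$-values plus $g$ of its $\delta$-values is at most 1.

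**Definition 3.1.** *A $K$-plan is a collection of feasible templates, together with a bijection from the items to the slots in which every item fits its slot. At most $K$ slot types may be used at any node, and at most three templates may share a home.*

By monotonicity, a plan gives a feasible packing with one bin per template.

**Lemma 3.2.** *A $K$-plan with the fewest templates can be found in time $n^{O(KH)}$.*

*Proof.* A state at node $v$ gives a list of at most $K$ types for each node on the path from the root to $v$. For every listed type it also gives a *balance* in $\{-n,\dots,n\}$. The balance is the number of slots of that type in templates homed in the subtree of $v$, minus the number of items of that subtree assigned to the type. The value of a state is the least number of templates realizing it, with zero balance for all types at proper descendants of $v$.

There are $n^{O(KH)}$ states. At a leaf, enumerate at most three templates and the type assigned to the item. At an internal node, enumerate pairs of states of the children that extend the given lists. Their balances must vanish on the children's own types and add up to the given balances on the other types. At the root, require all balances to be zero. ∎

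**Lemma 3.3.** *For some $K=O(\epsilon^{-3}\log^3n)$, there is a $K$-plan with at most $(2+2\epsilon)\mathsf{OPT}$ templates.*

*Proof.* Fix an optimal packing. An *exact slot* for item $i$ has $\alpha=\bar a_i$ and $\delta=\hat a_i$. Its node is leaf $i$ unless stated otherwise. Each item in a bin with at most two items gets its own template with an exact slot.

Write every other bin as $b=\{i_1<i_2<i_3<\cdots\}$. If $\bar a_{i_1}>n\bar a_{i_2}$, *attach* $b$ to the lowest common ancestor $\mathrm{lca}(i_1,i_2)$. A node is *crowded* if more than $D/\epsilon$ bins are attached to it, where $D=O(\epsilon^{-2}\log^3n)$ is specified below. Define the *anchor* and the *followers* of $b$ as follows.

| Kind | Condition | Anchor | Followers |
|---|---|---|---|
| 1 | not attached | $i_1$ | $i_3,i_4,\dots$ |
| 2 | attached to an uncrowded node | $i_2$ | $i_3,i_4,\dots$ |
| 3 | attached to a crowded node | $i_1$ | $i_2,i_3,\dots$ |

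*Rounded slots.* For a follower $i$ with anchor $i_0$, let $v_i=\mathrm{lca}(i_0,i)$. The first leaf $w$ in the right subtree of $v_i$ satisfies $i_0<w\le i$. Let $\alpha_i$ be the least value $\bar a_w(1+\epsilon)^{-\ell}$, with $0\le\ell\le\ell^*$, that is at least $\bar a_i$. Then
$$\alpha_i\le(1+\epsilon)\bar a_i+\epsilon\bar a_{i_0}/n^2.\tag{3.1}$$

Group the followers by $(v_i,\alpha_i)$, and sort each group by non-increasing deviation. Mark the last position and all positions $\lceil(1+\epsilon)^s\rceil$, for $s=0,1,\dots$. Follower $i$ *generates* a slot $(v_i,\alpha_i,\delta_i)$, where $\delta_i\le\hat a_i$ is the deviation at the first marked position at or after its own. This creates $O(\epsilon^{-2}\log^2n)$ types per node. Let $D$ be $H$ times this bound.

For each $q$, at least $q/(1+\epsilon)$ slots of a group fit its $q$th item. These sets of slots are nested. By Hall's condition, the followers can be fractionally assigned to slots that they fit, with each slot receiving at most $1+\epsilon$.

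*Templates.* A bin of kind 1 or 2 gives two templates. One has an exact slot for $i_1$, and the other has one for $i_2$. Both contain a copy of every slot generated by the bin's followers. Each copy takes half of that slot's fractional assignment, hence at most $\beta=(1+\epsilon)/2$.

For kind 1 the homes are $i_1$ and $i_2$. This is allowed because each $v_i$ is an ancestor of both. For kind 2 both homes are $i_2$, and the exact slot for $i_1$ has node $\mathrm{lca}(i_1,i_2)$. This adds at most $D/\epsilon$ types per node.

A bin of kind 3 gives two templates with home $i_1$. The first holds only an exact slot for $i_1$, and the second holds the generated slots.

Consider the $k>D/\epsilon$ second templates belonging to one crowded node. Their slots lie at that node or its ancestors, so they use at most $D$ types. Choose weights in $[0,1]$ for these templates, with minimum sum, so that the weighted number of slots of each type is $\epsilon$ times the total number. The minimum is at most $\epsilon k$, and an optimal vertex has at most $D$ fractional weights. Duplicate the at most $\epsilon k+D\le2\epsilon k$ templates of positive weight. The number of slots of each type grows by a factor of at least $1+\epsilon$, so their assignment can be spread until each receives at most 1.

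*Rounding.* In each template of kind 1 or 2, sort the generated slots by non-increasing $\alpha$. Apply Observation 2 to all individual slots and to the prefixes of these lists. Then delete the unused slots.

The $\delta$-values of a template that comes from $b$ arise from $\hat a_b$ by lowering and deleting entries. For feasibility, it therefore suffices that its $\alpha$-values sum to at most $\bar a(b)$.

For kind 3, we have $\bar a(b)-\bar a_{i_1}<\bar a_{i_1}$. By (3.1), the second template has $\alpha$-sum at most
$$(1+\epsilon)(\bar a(b)-\bar a_{i_1})+\epsilon\bar a_{i_1}\le\bar a(b).$$

For kinds 1 and 2, the anchor has nominal size at most $n\bar a_{i_2}$. Let $R=\bar a(b)-\bar a_{i_1}-\bar a_{i_2}$. The generated slots that remain have $\alpha$-sum at most
$$\begin{aligned}\beta\sum_i\alpha_i+\max_i\alpha_i&\le\beta(1+\epsilon)R+(1+\epsilon)\bar a_{i_3}+\epsilon\bar a_{i_2}\\&\le\big(\beta(1+\epsilon)+2\epsilon\big)R+\bar a_{i_2}\le R+\bar a_{i_2}.\end{aligned}$$
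The second inequality uses $\bar a_{i_3}\le\min\{\bar a_{i_2},R\}$, and the third uses $\epsilon\le1/8$. The exact slot adds at most $\bar a_{i_1}$. ∎

Lemmas 3.2 and 3.3 prove Theorem 1.2, after rescaling $\epsilon$.

## 4. Trimming with bounded relative error

The dynamic program of Section 5 must track $d=\Theta(\log n)$ growing counters, each within a factor $1\pm\epsilon$ at all times. Ordinary trimming over $T$ steps uses precision $\epsilon/T$, which leads to at least $(T/\epsilon)^d$ cells. We instead keep one minimizer for each function in a small fixed family.

Let $d\ge8$ be a power of 8.

**Definition 4.1.** *The heights of $X\in[1,\infty)^d$ are $h_j=\lfloor\log_2X_j\rfloor$. The vector $X$ is regular if $h_1+\sum_{j<d}|h_{j+1}-h_j|\le d$.*

Given a family $\mathcal F$ of functions $\mathbb R^d\to\mathbb R$ and regular vectors $X^0\le X^1\le\dots\le X^T$, consider the following game. Initially $Y^0=X^0$. In round $t$, put
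$$\tilde Y^t=Y^{t-1}+X^t-X^{t-1}.$$
We choose $\varphi\in\mathcal F$, and an adversary then chooses any $Y^t$ with $\varphi(Y^t)\le\varphi(\tilde Y^t)$.

**Lemma 4.2.** *For $0<\epsilon\le1$, one can construct in time $(2/\epsilon)^{O(d)}$ a family $\mathcal F$ of $(2/\epsilon)^{O(d)}$ functions, each computable in polynomial time, with the following property. For every such sequence, of any length, we have a strategy that ensures $|Y^t_j-X^t_j|\le\epsilon X^t_j$ for all $t$ and $j$.*

*Proof.* **The family.** Build a complete 8-ary tree whose leaves are the coordinates. A node $v$ at level $k$ covers $8^k$ consecutive coordinates. Given the heights $h$ of a regular vector, let $s_v$ be one plus the difference between the largest and smallest height under $v$. For $k\ge1$, put
$$Q=\lceil2000/\epsilon^2\rceil,\qquad N_v=(Qs_v)^{4^k},\qquad\gamma_k=Q^{-4^{k-1}}.$$
For each child $c$ of $v$, choose a *center* $z_c\in[-1,5]$ that is a multiple of $1/N_v$. Define
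$$\varphi_j(Y)=2^{-h_j}Y_j\ \text{ for a leaf }j,\qquad\varphi_v(Y)=\sum_{c\text{ child of }v}(\varphi_c(Y)-z_c)^2.$$
The family $\mathcal F$ consists of the functions $\varphi_{\rm root}$ for all choices of heights and centers. Each is a formula of degree at most $d$ and can be evaluated in polynomial time.

There are $2^{O(d)}$ choices of $h$. By regularity, the average of $s_v$ over level $k$ is at most $1+8^k$. By concavity, the logarithm of the number of choices of centers is at most
$$\sum_{k\ge1}\frac d{8^k}\cdot8\Big(3+4^k(\log_2Q+3k+1)\Big)=O(d\log Q).$$
This proves the size bound.

**Periods and epochs.** In round $t$ we use the heights of $X^t$. A *period* of $v$ is a maximal interval of rounds in which all heights under $v$ are constant. We also split the rounds greedily into *epochs* of $v$: an epoch continues while some coordinate under $v$ still has the height it had in the epoch's first round. Epochs are unions of periods, and for a leaf the two notions coincide. We need two facts.

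(i) *An epoch of a child of $v$ meets at most two epochs of $v$.* Otherwise it would contain the first rounds of two consecutive epochs of $v$, and all heights under $v$ increase between those rounds.

(ii) *An epoch of a level-$k$ node $v$ contains at most $2s\,8^k$ periods with $s_v=s$.* Some coordinate keeps a height $h_0$ throughout the epoch. The sum of the heights under $v$ increases from each period to the next, and it is within $(s-1)8^k$ of $8^kh_0$ whenever $s_v=s$.

**The strategy.** With the functions chosen in round $t$, let $\tilde u_v^t=\varphi_v(\tilde Y^t)$ and $u_v^t=\varphi_v(Y^t)$. Call $u_v^t-\tilde u_v^t$ the *jump* of $v$. The jumps of the root are nonpositive.

For a child $c$ of $v$, let $e_c^t$ be the sum of its jumps from the start of the current epoch of $v$ through round $t$. Let $\tilde e_c^t$ be the same sum without round $t$. Put
$$w_c^t=u_c^t-e_c^t/2,\qquad\tilde w_c^t=\tilde u_c^t-\tilde e_c^t/2.$$

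We choose the centers bottom-up. In the first round of a period of $v$, we set $z_c$ to the multiple of $1/N_v$ nearest to $\tilde w_c^t$. In any other round we keep $z_c$, unless $|\tilde w_c^t-z_c|>1/N_v$. In that case we again move it to the nearest multiple, and we call this a *reset* at $v$.

**The potential.** For an internal node $v$, let
$$G_v^t=\sum_c\Big(2(w_c^t-z_c^t)^2+\tfrac12(e_c^t)^2\Big)=u_v^t+\sum_c(u_c^t-e_c^t-z_c^t)^2.$$
Define $\tilde G_v^t$ in the same way from $\tilde w,\tilde e,\tilde u$ and the same centers. Since $u_c^t-e_c^t=\tilde u_c^t-\tilde e_c^t$, the difference $G_v^t-\tilde G_v^t$ equals the jump of $v$.

Next we bound $\tilde G_v^t-G_v^{t-1}$, reading $G_v^{t-1}$ as 0 in the first round of an epoch. Write $\delta=1/N_v$. In the first round of a period, this difference is at most $8\cdot2(\delta/2)^2=4\delta^2$.

In any other round, let
$$\Delta_c^t=|\tilde u_c^t-u_c^{t-1}|,\qquad r=|w_c^{t-1}-z_c^{t-1}|,\qquad r'=|\tilde w_c^t-z_c^t|.$$
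Without a reset, $r'\le\min\{\delta,r+\Delta_c^t\}$, so $r'^2-r^2\le2\delta\Delta_c^t$. With a reset, $r'\le\delta/2$ and $r>\delta-\Delta_c^t$, so $r'^2-r^2\le2\delta\Delta_c^t-\frac34\delta^2$. Hence
$$\tilde G_v^t-G_v^{t-1}\le4\delta\sum_c\Delta_c^t-\delta^2\cdot(\text{number of resets at }v\text{ in round }t).\tag{4.1}$$

The *travel* of a node $v$ in one of its periods is the sum of $|\tilde u_v^t-u_v^{t-1}|$ over all rounds of the period except the first. A leaf has travel at most 1, because $X_j$ is nondecreasing and stays in $[2^{h_j},2^{h_j+1})$.

**The invariants.** We claim the following for every node $v$ at level $k\ge1$.

(a) The current potential, $\tilde G_v^t$ or $G_v^t$, plus the sum of $N_v^{-2}$ over the resets made so far at $v$ in its current epoch, is at most $\gamma_k$.

(b) The travel of $v$ in any period is at most $N_v^2$.

We argue by induction on the rounds. Within a round, we first prove (a) for $\tilde G$ and (b), going bottom-up. We then prove (a) for $G$, going top-down. In this order, every bound used below is already available.

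For (a), note that a period of $v$ lies within a period of each child. A child has travel at most 1 if $k=1$, and at most $N_c^2\le N_v^{1/2}$ if $k\ge2$. So in one period, the initial $4\delta^2$ and the positive terms of (4.1) total at most $36/N_v$ or $36/N_v^{1/2}$, respectively. Both bounds are at most $36\gamma_k^2s_v^{-3}$. By (ii), the total over an epoch is at most
$$72\cdot8^k\gamma_k^2\sum_{s\ge1}s^{-2}\le120\cdot8^k\gamma_k^2\le\gamma_k/2.$$

It remains to add the jumps of $v$. For the root they are nonpositive. For any other node, (a) at its parent gives $|e_v|\le\sqrt{2\gamma_{k+1}}$. By (i), the jumps of $v$ since the start of its own epoch sum to a signed combination of at most three values of $e_v$. Therefore
$$\Big|\sum\text{jumps of }v\text{ so far in its epoch}\Big|\le3\sqrt{2\gamma_{k+1}}.\tag{4.2}$$
The right side equals $3\sqrt2\,\gamma_k^2\le\gamma_k/2$, which proves (a).

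For (b), invariant (a) bounds each squared term of $\varphi_v$ by 1. A term therefore changes by at most $2\Delta_c^t$ without a reset, and by at most 1 with a reset. By (a), a period has at most $\gamma_kN_v^2$ resets. The travel is thus at most $16N_v^{1/2}+\gamma_kN_v^2\le N_v^2$.

**The error.** Inequality (4.2) also holds for leaves, with $k=0$. The error $Y_j^t-X_j^t$ is the sum of the jumps of leaf $j$, each multiplied by $2^{h_j}$ for its round. The heights in distinct periods are distinct integers, so
$$|Y_j^t-X_j^t|\le2X_j^t\cdot3\sqrt{2/Q}\le\epsilon X_j^t.$$
Finally, $\tilde u_c^t$ lies in $[0,4]$ for a leaf and in $[0,1]$ for an internal node, and $|\tilde e_c^t|\le1$. All centers chosen by the strategy therefore lie in $[-1,5]$. ∎

## 5. A polynomial-time dual approximation scheme

Geometric rounding leaves $\Theta(\log^2n)$ item types, which by itself gives only a quasi-polynomial scheme. We reach polynomial time in three steps.

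First, Sections 5.1 and 5.2 describe each bin by one of polynomially many profiles and allow small items to be assigned fractionally. Second, Section 5.3 shows that the bins can be ordered so that they consume every deviation class by decreasing nominal size. The progress of a packing is then described by $O(\log n)$ counters. Third, Section 5.4 tracks these counters using Lemma 4.2.

Throughout, $1/\epsilon\ge10$ is an integer, $O(\cdot)$ hides absolute constants, and "polynomial" means $n^{\mathrm{poly}(1/\epsilon)}$.

### 5.1. Rounding and profiles

Round each $\bar a_i$ and $\hat a_i$ down to 0 if it is below $\epsilon/n$, and otherwise to an integer power of $1+\epsilon$. An item is *big* if now $\bar a_i\ge\epsilon^3$, and *small* otherwise. If a big item has deviation below $\epsilon^4$, set that deviation to 0. There are then $\mathrm{poly}(1/\epsilon)$ kinds of big items, and we identify items of the same kind.

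Rounding increases no fill. Conversely, a bin with rounded fill $1+O(\epsilon)$ has $O(\epsilon^{-3})$ big items, so by (1.1) its original fill is also $1+O(\epsilon)$. From now on we work with the rounded instance.

Split the small items into *classes* by deviation. Class $j$ has $n_j\ge0$ items of deviation $\delta_j$, where $\delta_j=(1+\epsilon)^{1-j}$ for $j<J$, $\delta_J=0$, and $J=\Theta(\epsilon^{-1}\log(n/\epsilon))$. A class is *heavy* if $\delta_j\ge\epsilon^2$, and *light* otherwise. There are $O(\epsilon^{-2})$ heavy classes, and the light values $\delta_j$ sum to at most $2\epsilon$.

Let $M=4n^2J/\epsilon$. A vector indexed by the light classes is *smooth* if its entries are integer powers of $1+\epsilon$ in $[1/M,M]$, and each is at least $\epsilon/2$ times its predecessor.

**Observation 3.** *The smooth vectors can be listed in polynomial time.*

Indeed, the exponents have absolute value $O(\epsilon^{-1}\log M)$ and fall by $O(\epsilon^{-1}\log(1/\epsilon))$ per step. So the first exponent and the successive differences form an integer vector of $\ell_1$-norm at most $\Lambda=O(J\epsilon^{-1}\log(1/\epsilon))$. There are $2^{O(J+\Lambda)}$ such vectors.

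A *profile* $(B,\sigma)$ consists of a multiset $B$ of big items and a number $\sigma_j$ of *slots* for each class $j$, subject to the following conditions.

- For heavy $j$, $\sigma_j\in\{0,\dots,n\}$.
- For light $j$, $\sigma_j$ is an integer power of $1+\epsilon$ in $[1,2n]$. If $j-1$ is also light, then $\sigma_j\ge\epsilon\sigma_{j-1}$.

There are polynomially many profiles. The *base fill* of a profile is $F(B,\sigma)=\bar a(B)+g(y)$, where $y$ consists of $\hat a_B$ and $\lceil\sigma_j\rceil$ copies of each $\delta_j$.

**Lemma 5.1.** *Let a feasible bin have big items $B$ and $k_j$ small items of class $j$. Let its small items have total nominal size $r$. Then there is a profile $(B,\sigma)$ with $\sigma\ge k$ and $F(B,\sigma)+r\le1+O(\epsilon)$.*

*Proof.* For heavy $j$, take $\sigma_j=k_j$. For light $j$, take the least power of $1+\epsilon$ that is at least $\max\{1,k_j,\epsilon\sigma_{j-1}\}$, omitting the last term for the first light class. By induction, $\sigma_j\le2n$.

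Summing over any prefix of the light classes gives $\sum\sigma_j\le(1+\epsilon)\sum(1+k_j+\epsilon\sigma_j)$. Hence, over the same prefix,
$$\sum\lceil\sigma_j\rceil\le(1+O(\epsilon))\sum k_j+\sum3.$$
Apply Observation 1, with $w$ consisting of three copies of each light $\delta_j$. ∎

### 5.2. Fractional assignments suffice

**Lemma 5.2.** *Let $(B_c,\sigma_c)$, $c\in[m]$, be profiles whose multisets $B_c$ partition the big items, and let $\lambda\ge1$. Suppose a fractional assignment of the small items gives bin $c$ at most $\sigma_{cj}$ items of each heavy class, at most $\lambda\sigma_{cj}$ items of each light class, and nominal size $\ell_c$. Then one can find in polynomial time a packing in which bin $c$ has fill at most $\lambda F(B_c,\sigma_c)+\ell_c+O(\epsilon)$.*

*Proof.* Partition the small items into lists of three kinds:

1. each heavy class;
2. for each light class $j$, its items with $\bar a_i\le\delta_j$;
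3. for each nominal size $a$, the items of light classes with $\bar a_i=a>\hat a_i$.

In each list one of the two parameters is constant. We can therefore sort it so that both parameters are non-increasing. Apply Observation 2 to the edge sets that join a prefix of a list to one bin.

The nominal load of a bin grows by at most the sum of the largest nominal sizes of the lists. The three kinds contribute $O(\epsilon^{-2})\cdot\epsilon^3$, $2\epsilon$ and $O(\epsilon^2)$, respectively.

Heavy counts stay at most $\sigma_{cj}$, since these bounds are integers. In each other list, the items with deviation above $\theta$ form a prefix. A bin's count from that prefix grows by at most 1, and only if the prefix is nonempty. So Observation 1 applies, with $w$ containing the largest deviation of each list of kind 2 or 3. These deviations sum to $O(\epsilon)$. ∎

### 5.3. Staged assignments

Sort class $j$ by non-increasing nominal size, and let its $i$th item occupy the interval $[i-1,i)$. Let $a_j(p)$ be the nominal size of the item at point $p$, with $a_j(p)=0$ for $p\ge n_j$. Define the average
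$$\alpha_j(p,p')=\int_0^1a_j\big((1-s)p+sp'\big)\,ds.$$
It lies in $[0,1]$ and is non-increasing in each argument.

Fix slot vectors $\sigma_1,\dots,\sigma_m$ with $\sum_c\sigma_{cj}\ge n_j$ for all $j$. There are $L=2m$ *stages*. Give each bin a *position* $z_c\in[1,L]$, and let $w_{ct}=\max\{0,1-|z_c-t|\}$. Thus a bin at position $t+\theta$, with $\theta\in[0,1]$, offers a fraction $1-\theta$ of its slots in stage $t$ and the rest in stage $t+1$. Let
$$P_{tj}=\sum_{t'\le t}\sum_cw_{ct'}\sigma_{cj}.$$

In the *staged assignment*, every point of the interval $[P_{t-1,j},P_{tj})$ of class $j$ is shared among the bins in proportion to $w_{ct}\sigma_{cj}$. All small items are then fully assigned. Bin $c$ receives at most $\sigma_{cj}$ items of class $j$, and its small items have total nominal size
$$\ell_c(z)=\sum_{t,j}w_{ct}\sigma_{cj}\,\alpha_j(P_{t-1,j},P_{tj}).$$

Although all classes use the same positions, staged assignments reproduce the loads of every packing.

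**Lemma 5.3.** *Suppose a packing gives bin $c$ at most $\sigma_{cj}$ items of each class $j$, with total nominal size $r_c$. Then there are positions with $\ell_c(z)=r_c$ for all $c$. If the $\sigma_c$ come from profiles, there are also positions that are multiples of $1/M$ with $\ell_c(z)\le r_c+\epsilon$ for all $c$.*

*Proof.* Each term of $\ell_c$ is continuous in $z$. This is clear where $P_{tj}>P_{t-1,j}$. Elsewhere $w_{ct}\sigma_{cj}=0$, and $\alpha_j$ is bounded. By Brouwer's theorem, the map that sends $z$ to the projection of $z+\ell(z)-r$ onto $[1,L]^m$ has a fixed point. At that point,
$$\ell_c>r_c\ \Rightarrow\ z_c=L,\qquad\ell_c<r_c\ \Rightarrow\ z_c=1.$$

Suppose $\ell\ne r$. Since $\sum_c\ell_c=\sum_cr_c$, both cases occur. As $L=2m$, two consecutive positions then differ by more than 2. Let $S$ be the set of bins before this gap. It contains no bin with $\ell_c>r_c$ and some bin with $\ell_c<r_c$, so $\sum_{c\in S}\ell_c<\sum_{c\in S}r_c$.

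On the other hand, all stages used by $S$ precede those used by the other bins. In each class, $S$ therefore receives the largest items, up to its total number of slots:
$$\sum_{c\in S}\ell_c=\sum_j\int_0^{\sum_{c\in S}\sigma_{cj}}a_j(p)\,dp\ \ge\ \sum_{c\in S}r_c.$$
This contradiction proves $\ell=r$.

Now round each position down to a multiple of $1/M$. No $P_{tj}$ decreases, so none of the averages increases. Each bin moves at most $2nJ/M\le\epsilon$ slots to an earlier stage, which adds at most $\epsilon$ to its load. ∎

### 5.4. The dynamic program

A bin contributes to two consecutive stages, so we count the slots of even and odd stages separately. Let $A_t\in\mathbb R^J$ count the slots offered in stages $t,t-2,t-4,\dots$. Then $P_t=A_t+A_{t-1}$, where $A_0=A_{-1}=0$.

The program guesses each $A_t$ in advance and checks the guess later. A *forecast* is a vector $q\in\mathbb R^J$ whose heavy entries are multiples of $1/M$ in $[0,n^2]$ and whose light part is zero or smooth. There are polynomially many forecasts. Put
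$$\lambda=\frac{1+\epsilon}{1-2\epsilon}.$$
To *stretch* a vector means to multiply its light entries by $\lambda$.

Fix $m\le n$. We define an acyclic graph in which every path carries two *accumulators* in $\mathbb R^J$, one for each parity, both initially zero. A *state* records:

- the current stage $t\in[L]$;
- the number of bins opened and the multiset of big items used;
- forecasts $q_{t-2},q_{t-1},q_t,q_{t+1}$;
- the exact heavy entries of both accumulators, which are multiples of $1/M$ in $[0,n^2]$.

There are polynomially many states. Write $p_s=q_s+q_{s-1}$. The source leads to all states of stage 1 in which nothing is used and $q_{-1}=q_0=0$. The remaining arcs are of two kinds.

*Bin arcs.* If $t<L$ and fewer than $m$ bins are open, choose a profile $(B,\sigma)$ with $B$ among the unused big items, and choose $\theta\in\{0,1/M,\dots,1\}$. We require
$$F(B,\sigma)+\sum_j\sigma_j\Big((1-\theta)\alpha_j(p_{t-1,j},p_{tj})+\theta\,\alpha_j(p_{tj},p_{t+1,j})\Big)\le1+C\epsilon,\tag{5.1}$$
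where $C$ is one more than the constant in Lemma 5.1. The arc opens a bin at position $t+\theta$. It adds $(1-\theta)\sigma$ to the accumulator with the parity of $t$, and $\theta\sigma$ to the other.

*Stage arcs.* If $t<L$, choose a forecast $q_{t+2}$ and move to stage $t+1$. If $t=L$, move to the sink, provided that all big items are used and $p_{Lj}\ge n_j$ for all $j$.

A path is *valid* if, whenever it leaves a stage $t$, its stretched accumulator with the parity of $t$ is at least $q_t$.

**Lemma 5.4.** *A valid path from the source to the sink yields, in polynomial time, a packing into at most $m$ bins of fill $1+O(\epsilon)$.*

*Proof.* When the path leaves stage $t$, the accumulator with the parity of $t$ equals $A_t$. Stretch all slot vectors on the path, and form their staged assignment. Validity gives $P_t\ge p_t$ for every $t$. Hence all small items are assigned. Since $\alpha_j$ is non-increasing, each load $\ell_c$ is at most $\lambda$ times the sum over $j$ in (5.1). Lemma 5.2 now gives fill at most $\lambda(1+C\epsilon)+O(\epsilon)$. ∎

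For a path $\pi$ from the source, define a vector $Y(\pi)$ as follows. List the light entries of the first accumulator, followed by those of the second. Replace each entry $x$ by $1+Mx$, and pad with ones to dimension $d$.

Within each accumulator, every entry of $Y(\pi)$ is at least $\epsilon$ times its predecessor. The heights thus fall by $O(\log(1/\epsilon))$ per step, except at two junctions, and all heights are $O(\log M)$. Hence we can choose a power of 8, $d=O(J\log(1/\epsilon))$, for which every $Y(\pi)$ is regular. The family $\mathcal F$ of Lemma 4.2 then has polynomial size.

> **Algorithm 1** (for a given $m$)
>
> 1. Keep the empty path at the source.
> 2. Process the other nodes in topological order. At each node, form all valid one-arc extensions of kept paths that end there. For each $\varphi\in\mathcal F$, keep one extension that minimizes $\varphi(Y(\pi))$, if there is any.
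> 3. If a path is kept at the sink, return the packing of Lemma 5.4.

The algorithm runs in polynomial time.

**Lemma 5.5.** *For $m=\mathsf{OPT}$, Algorithm 1 returns a packing.*

*Proof.* Apply Lemmas 5.1 and 5.3 to an optimal packing. Let $q_t$ be the resulting vector $A_t$, with its positive light entries rounded up to powers of $1+\epsilon$. This is a forecast, because $A_t$ is a nonnegative combination of profiles with coefficients that are multiples of $1/M$. Take $q_{L+1}=0$.

Since $p_t\ge P_t$, every bin satisfies (5.1). Opening the bins in order of position therefore gives a *reference path* from the source to the sink. Let $X^i$ be the vector $Y$ of its first $i$ arcs.

We play the game of Section 4 on this sequence, using the strategy of Lemma 4.2. We maintain that $Y^i$ is the vector of a path kept at the $i$th node of the reference path. This holds at the source.

Suppose it holds for $i$. Let $x$ be a light accumulator entry of the reference prefix, and let $x'$ be the same entry of the kept path. Lemma 4.2 gives $1+Mx'\ge(1-\epsilon)(1+Mx)$. Since $x=0$ or $Mx\ge1$, we obtain $x'\ge(1-2\epsilon)x$, that is, $\lambda x'\ge(1+\epsilon)x$. The heavy entries of the two paths agree, because they are part of the state.

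The kept path can therefore be validly extended by the next reference arc, and the extension has vector $\tilde Y^{i+1}$. Let $\varphi$ be the function chosen by the strategy. The path kept for $\varphi$ at the next node has $\varphi$-value at most $\varphi(\tilde Y^{i+1})$. Its vector is thus a legal answer $Y^{i+1}$ of the adversary. By induction, a path is kept at the sink. ∎

*Proof of Theorem 1.1.* Run Algorithm 1 for $m=1,2,\dots$ until it returns a packing. By Lemma 5.5, this happens for some $m\le\mathsf{OPT}$. By Lemma 5.4, all fills are $1+O(\epsilon)$. Rescale $\epsilon$. ∎

**Corollary 5.6.** *Let $\|\cdot\|$ be a monotone symmetric norm with $\|(1,0,\dots,0)\|=1$, given by an oracle that decides $\|x\|\le r$. Minimizing $\max_c\big(\bar a(b_c)+\|\hat a_{b_c}\|\big)$ over partitions $b_1,\dots,b_m$ of $[n]$ admits a PTAS, where $\bar a,\hat a\ge0$ and $m$ are part of the input.*

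*Proof.* Let $Z$ be the nonnegative part of the dual unit ball. The optimum lies between $C_0=\max_i(\bar a_i+\hat a_i)$ and $nC_0$. For $k=0,1,\dots$, divide all sizes by $C_0(1+\epsilon)^k$ and apply Theorem 1.1. The first packing with at most $m$ bins is a $(1+\epsilon)^2$-approximation. ∎

## 6. Conclusion

Symmetry of the uncertainty set, with no budget structure, suffices to approximate robust bin packing. Any fixed amount of extra capacity allows the optimal number of bins in polynomial time. Without extra capacity, the threshold for quasi-polynomial algorithms is exactly 2, unless $\mathcal{NP}$ has such algorithms.

The main open question is whether a constant ratio for exact capacities can be reached in polynomial time for all symmetric sets. Section 5 does not apply to it, because rounding the deviations can destroy exact feasibility. It is also open whether the exponent in Theorem 1.1 can be made independent of $\epsilon$, as it can for $U^\Gamma$ [8].
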